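# Learning Chain Graphs of Unbounded Degree: Tests and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independence tests and how many samples are needed to learn a Lauritzen-Wermuth-Frydenberg chain graph on $p$ nodes. For acyclic directed graphs $p^{O(s)}$ tests suffice, where $s$ is the size of the largest undirected clique of the essential graph. We prove that no such bound holds for chain graphs: triangle-free ones can require $2^{\Omega(p)}$ tests. We then define the width $w$ of a chain graph and give an algorithm that uses $p^{O(w)}$ tests and time, whatever the degree. In the Gaussian case with randomly drawn parameters, the same algorithm needs $p^{O(w)}(pM)^{O(\ell)}$ samples, without any faithfulness assumption. Here $\ell$ bounds the diameter of the components, and $M$ bounds the parameter densities and the spectrum of the covariance matrix. Lower bounds show that both exponents are optimal up to constant factors.

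## 1. Introduction

Our subject is the cost of learning a chain graph (CG) up to equivalence when neither the order of its components nor a bound on its degree is available. We prove that the number of tests is governed by a parameter that we call the width. In the Gaussian case, the number of samples is governed by the width and the diameter of the components.

The algorithms of Studený (1997), Ma et al. (2008) and Javidian et al. (2020) find separating sets by exhaustive search, at best within local sets of nodes. Their worst-case cost is exponential in the degree. More is known for acyclic directed graphs (DAGs). Mokhtarian et al. (2021) replace the degree by the in-degree. Franquesa Monés et al. (2026), the work closest to ours, replace it by the size $s$ of the largest undirected clique of the essential graph: $p^{O(s)}$ tests suffice and $2^{\Omega(s)}$ are necessary. Their upper bound rests on the chordality of the components, which general CGs lack. As far as we know, it was open whether any result of this kind holds for CGs.

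Our results answer two questions.

- *Do small cliques make a CG easy to learn?* They do not. There is a second obstruction, absent from DAGs, which consists of many parallel paths between the two ends of a complex (Theorem 6.1). Once both obstructions are bounded, learning takes polynomial time (Theorem 4.1). For DAGs, this recovers the bound $p^{O(s)}$.
- *Does generic faithfulness have a finite-sample counterpart?* Almost all Gaussian parameters are faithful, for DAGs (Spirtes et al., 1993) and for CGs (Peña, 2010). However, Uhler et al. (2013) show that the strong faithfulness assumed in finite-sample analyses often fails for random parameters. They suggest that this may limit other algorithms based on partial correlations besides the PC algorithm. We show that one such algorithm needs only polynomially many samples on CGs of bounded width and diameter (Theorem 5.1).

Section 2 recalls the concepts that we need. Section 3 introduces the width and the parameterization. Sections 4 and 5 treat learning from tests and from samples, and Section 6 gives the lower bounds. Section 7 concludes.

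## 2. Preliminaries

We begin with graphical models; see Lauritzen (1996). A CG $G$ on a set $V$ of $p\ge2$ nodes has undirected edges and arrows, and no cycle that contains an arrow and follows all its arrows forwards. Its *components* are the connected components of its undirected part. We order them so that every arrow points to a later component. The set of parents of the nodes of a component $B$ is $Pa(B)$. The *diameter* of $G$ is the largest distance between two nodes of a component, measured within that component. A set is *ancestral* if it contains the parents and undirected neighbours of its nodes. Induced subgraphs are written $G_W$.

A *complex* is an induced path $a\to v_1-\dots-v_k\leftarrow b$, and $a,b$ are its *ends*. The moral graph $G^m$ joins two nodes if they are adjacent in $G$ or lie in a common $Pa(B)$. We call an edge of $G^m$ *virtual* if its ends are not adjacent in $G$. These are exactly the pairs of ends of complexes.

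A *query* is a triple $(a,b,A)$ with distinct $a,b\in A\subseteq V$. It is *separated* if $A\setminus\{a,b\}$ separates $a$ from $b$ in $(G_W)^m$, where $W$ is the smallest ancestral set containing $A$. It suffices that this holds for some ancestral $W\supseteq A$. An *independence test* reports whether $X_a$ and $X_b$ are independent given $X_{A\setminus\{a,b\}}$. If the distribution is faithful to $G$, this happens exactly for the separated queries. Two CGs are *equivalent* if they have the same separations. This holds iff they have the same adjacencies and complexes (Frydenberg, 1990).

Now let $H$ be an undirected graph. We write $Ne(D)$ for the set of nodes outside $D$ with a neighbour in $D$. The *pieces* of a set $S$ are the connected components of $H_S$. A set $A$ is *prime* if $H_{A\setminus S}$ is connected or empty for every complete $S\subseteq A$, including $S=\emptyset$. The maximal prime sets are the *atoms*. There are at most $p$ atoms, and they can be listed in polynomial time (Leimer, 1993). Maximal complete sets can be listed in polynomial time per set (Tsukiyama et al., 1977).

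**Remark 2.1.** If $Ne(D)$ is complete and a prime set $A$ meets $D$, then $A\subseteq D\cup Ne(D)$. Otherwise $A\cap Ne(D)$ would disconnect $H_A$.

Finally, we recall three facts from probability. Throughout, $M\ge2$, and $x\lesssim y$ means $|x|\le M^cy$ for an absolute constant $c$.

Let $f$ be a polynomial of degree at most 3 in $k\le3$ variables, and let $\|f\|$ be the largest absolute value of its coefficients. For a cube $Q$ and a subset $S$ of positive volume, Brudnyi and Ganzburg (1973) prove that $\sup_Q|f|\le(4k\operatorname{vol}Q/\operatorname{vol}S)^3\sup_S|f|$. Hence, if the variables are independent with densities at most $M$, then for $r\ge1$
$$\Pr\big(|f|\le\epsilon\text{ and all variables lie in }[-r,r]\big)\lesssim r^3(\epsilon/\|f\|)^{1/3}.\tag{2.1}$$

For $X\sim\mathcal N(0,\Sigma)$, put $K^A=(\Sigma_{A,A})^{-1}$. The partial correlation of a query is $\rho(a,b,A)=-K^A_{ab}/(K^A_{aa}K^A_{bb})^{1/2}$. Let $\hat\Sigma$ and $\hat\rho$ be the estimates from $n$ samples, and let $u=(\sqrt p+\sqrt{2\log(8/\delta)})/\sqrt n\le1/10$. With probability at least $1-\delta/4$ we have $(1-u)^2\Sigma\preceq\hat\Sigma\preceq(1+u)^2\Sigma$ (Davidson and Szarek, 2001). Then $(1-3u)K^A\preceq\hat K^A\preceq(1+3u)K^A$ for every $A$, and so
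$$|\hat\rho-\rho|\le9u\quad\text{for all queries.}\tag{2.2}$$

If $K,K'\succeq I/2$ are precision matrices, the symmetrized Kullback-Leibler divergence between $n$ samples from each is $\frac n2\operatorname{tr}[(K-K')K'^{-1}(K-K')K^{-1}]\le2n\|K-K'\|_F^2$. By Pinsker's inequality, their total variation distance satisfies
$$TV\le\sqrt n\,\|K-K'\|_F.\tag{2.3}$$

## 3. Width and parameterization of chain graphs

The *width* of $G$ is the least $w\ge1$ for which the following two conditions hold.

- **W1.** If the nodes of $C$ are pairwise adjacent, and $Pa(B)\setminus C$ is the same for all components $B$ that meet $C$, then $|C|\le w$.
- **W2.** If $a\in B$ and $b\in B\cup Pa(B)$ are the ends of a complex, where $B$ is a component, then some $T\subseteq B\setminus\{a,b\}$ with $|T|\le w$ meets every path from $a$ to $b$ whose interior lies in $B$.

Restricting $G$ to an ancestral set does not increase its width.

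**Remark 3.1.** The width does not bound the degree. In a DAG, W2 is vacuous, and a set as in W1 can be reordered freely without changing the equivalence class. Hence $w\le s$. As another example, let undirected edges lie within layers and let arrows go from each layer to the next. If every node has at most $k$ undirected neighbours, then $w\le2k+2$, however many arrows there are.

We use the parameterization of Peña (2010), with mean zero. There is a parameter $\Theta_{vv}$ for each node, $\Theta_{uv}=\Theta_{vu}$ for each edge $u-v$, and $\Theta_{vu}$ for each arrow $u\to v$. The other entries of $\Theta$ vanish. Let $\Delta$ be the block diagonal matrix with blocks $\Theta_{B,B}$, and let $\Gamma=\Theta-\Delta$. If $\Delta$ is positive definite, put $\Lambda=\Delta^{-1}$ and
$$X_B=-\Lambda_{B,B}\Theta_{B,Pa(B)}X_{Pa(B)}+R_B,\qquad R\sim\mathcal N(0,\Lambda).$$
This gives exactly the centred regular Gaussian distributions that factorize with respect to $G$, and $\Theta_{B,B\cup Pa(B)}$ is a block of $K^{B\cup Pa(B)}$ (Peña, 2010, Lemma 3.1). Separated queries have $\rho=0$. Since $\Theta X=\Delta R$,
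$$\Sigma^{-1}=\Delta+\Gamma+\Gamma^T+\Gamma^T\Lambda\Gamma.\tag{3.1}$$

We call the parameters *$M$-random* if they are independent and have densities at most $M$. The densities are otherwise arbitrary, so this covers small random perturbations of any fixed parameters. Let $\mathcal W$ be the event that $\Delta$ is positive definite and the eigenvalues of $\Sigma$ lie in $[1/M,M]$. On $\mathcal W$, the eigenvalues of $\Delta$, $\Lambda$ and every $K^A$ also lie in $[1/M,M]$, and all parameters lie in $[-M,M]$.

For a fixed $A\subseteq V$, define
$$Z=K^AX_A,\qquad\hat R=\mathbb E[R\mid X_A],\qquad\Psi=\operatorname{Cov}(\hat R),\qquad Y=\operatorname{Cov}(\hat R,Z).$$
Note that $\operatorname{Cov}(Z)=K^A$ and $\operatorname{Cov}(Z,X_A)=I$. The next lemma is proven in Appendix A.

**Lemma 3.1.** *Let $C\subseteq A$ lie in one component. Put $\Omega=\Psi_{C,C}$ and $\Phi=I_{C,A}-Y_{C,A}$.*

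1. *$\operatorname{Cov}(X_C,\hat R_C)=\Lambda_{C,C}$. On $\mathcal W$, we have $M^{-3}I\preceq\Omega\preceq\Lambda_{C,C}$ and $|Y_{vu}|\le M$.*
2. *Add $r_{vu}$ to the parameters of some arrows $u\to v$ with $u\in A$. The new $K^A$ is the covariance matrix, under the old parameters, of the variables $Z_u+\sum_vr_{vu}\hat R_v$.*
3. *Add a symmetric matrix $T$ to $\Theta_{C,C}$, keeping $\Delta$ positive definite. The new $K^A$ and $Y_{C,A}$ are*
$$K^A+I_{A,C}TI_{C,A}-\Phi^TT(I+\Omega T)^{-1}\Phi\qquad\text{and}\qquad(I+\Omega T)^{-1}(Y_{C,A}+\Omega TI_{C,A}).$$

## 4. Learning chain graphs from tests

Like Mokhtarian et al. (2021), we repeatedly compute a moral graph and remove nodes from it. We have to remove whole sets at once, and the work lies in finding and verifying them. In Lemmas 4.1-4.4, $G$ is a CG of width at most $w$ on a node set $W$, and $H=G^m$. Pieces, completeness and $Ne$ refer to $H$.

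A set $L$ is a *tail* if $W\setminus L$ is ancestral and no virtual edge has an end in $L$. Thus every edge of $H$ between $W\setminus L$ and $L$ is an arrow of $G$ into $L$. Any union of pieces of a tail is a tail.

**Lemma 4.1.** *Let $D$ be a piece of a tail $L$, and let $B$ be the first component in $D$. Then $Ne(D)=Pa(B)$. In particular, $Ne(D)$ is complete.*

*Proof.* Let $D'\subseteq D$ consist of the nodes reachable from $B$ along undirected edges and forward arrows. Any $x\in Ne(D')$ is a parent of a component in $D'$. Let $B'$ be the first such component. If $B'\ne B$, then $B'$ also has a parent $u\in D'$. The nodes $x$ and $u$ are adjacent in $H$, and hence in $G$. So $x\to u$, which contradicts the choice of $B'$. Therefore $Ne(D')=Pa(B)$. This set is disjoint from $L$ because $B$ is first in $D$, so $D'=D$. ∎

We now build a family $\mathcal F$ from $H$ and $w$ alone. Start with the atoms. For each atom $A$ such that $H_A$ has at most $(p+1)^w$ maximal complete sets, add all sets obtained by deleting at most $2w$ nodes from one of those. Finally, enlarge each set so far in every way by at most $w$ nodes. This takes time $p^{O(w)}$. The count in Step 2 below follows the idea of the sparse-dense partitions of Feder et al. (2003).

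**Lemma 4.2.** *Let $L$ be a tail. Let $S$ be complete, let $|T|\le w$, and let both be disjoint from $L$. Then some $F\in\mathcal F$ satisfies $S\cup T\subseteq F\subseteq W\setminus L$.*

*Proof.* It suffices to find a set between $S$ and $W\setminus L$ before the final enlargement. Take an atom containing $S$. If it avoids $L$, we are done. Otherwise it meets a piece $D_1$ of $L$, and Remark 2.1 gives $S\subseteq P_1:=Ne(D_1)$. We show in two steps that the construction produces $P_1$.

**Step 1.** Given $D_i$, let $B_i$ be its first component, so that $P_i:=Ne(D_i)=Pa(B_i)$. The set $D_i\setminus B_i$ is a tail. If it has a piece whose neighbourhood contains $P_i$, call that piece $D_{i+1}$. Then $P_{i+1}=P_i\cup C_i$ for some non-empty $C_i\subseteq B_i$. Let the process stop at $D_j$, and put $C=C_1\cup\dots\cup C_{j-1}$. Since $C\subseteq P_j\cap L$, its nodes are pairwise adjacent in $G$. Moreover, $Pa(B_i)\setminus C=P_1$ for all $i$. So $|C|\le w$ by W1.

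**Step 2.** Let $J\subseteq B_j$ be a minimal non-empty connected set with $P_j\subseteq Ne(J)$. We claim that $J\cup P_j$ is prime. Suppose that a complete set $S'$ disconnects it. As $P_j$ is complete, one of the resulting pieces $J'$ lies within $J$. If $J'=J$, then $P_j\subseteq S'$ and there is no second piece. So $J'\neq J$, and $J\setminus J'$ contains a node $x\in S'$. Since $S'$ is complete, $J\setminus J'$ is connected, and $x$ is adjacent to every neighbour of $J'$ in $P_j$. This contradicts the minimality of $J$.

Let $A$ be an atom containing $J\cup P_j$. By Remark 2.1, $A\subseteq D_j\cup P_j$. By the same remark, $A$ meets no piece of $D_j\setminus B_j$, since the process would otherwise have continued. Hence $A\setminus P_j\subseteq B_j$, and by W1 its complete subsets have at most $w$ nodes.

A maximal complete set of $H_A$ is determined by its part outside $P_j$, so there are at most $(p+1)^w$ of them. One of them contains $P_j$. Deleting from it $C$ and its part outside $P_j$ leaves $P_1$. ∎

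The closure $cl(S)$ of a set $S$ is computed as follows. While some piece $D$ of $W\setminus S$ has two non-adjacent nodes in $Ne(D)$, add to $S$ the interior of a shortest path between them through $D$. Ties are broken by a fixed rule. At the end every piece of $W\setminus cl(S)$ has a complete neighbourhood, which is the collapsibility condition of Asmussen and Edwards (1983). By Lemma 4.1, an induced path with both ends outside a tail cannot enter it. So if $S$ avoids a tail, then $cl(S)$ does too.

Each edge $ab$ of $H$ and each $F\in\mathcal F$ define a *candidate* $(a,b,E)$. Here $E$ is the union of the pieces $D$ of $W\setminus cl(F\cup\{a,b\})$ with $a,b\in Ne(D)$. The candidate is *exact* if $E$ is a tail and $a,b$ are not adjacent in $(G_{W\setminus E})^m$. In that case $E\ne\emptyset$.

**Lemma 4.3.** *If $H$ has a virtual edge, then some candidate is exact.*

*Proof.* Let $B$ be the last component containing an end of a virtual edge. The union $L$ of the later components is a tail. Call a virtual edge *late* if it has an end in $B$. Call a connected set $D$ a *pocket* if it avoids $Pa(B)$, and $Ne(D)$ is complete and avoids $L$.

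We choose a late edge $ab$, with $a\in B$, and a complete set $S$.

- If no pocket contains an end of a late edge, take any late edge and $S=Pa(B)$.
- Otherwise, take a minimal pocket $D_0$ containing an end of a late edge. Take that edge and $S=Ne(D_0)$.

Let $T$ be given by W2 if $b\in B\cup Pa(B)$, and let $T=\emptyset$ otherwise. Take $F$ from Lemma 4.2, and let $(a,b,E)$ be the resulting candidate. The set $cl(F\cup\{a,b\})$ avoids $L$.

Let $D$ be a piece of $E$. Then $D$ is a pocket containing no end of a late edge. In the first case this is immediate. In the second case, $D$ avoids $Ne(D_0)$ and is adjacent to an end of $ab$ that lies in $D_0$. So $D\subsetneq D_0$, and minimality applies.

Suppose that $D\not\subseteq L$. Take a walk in $H$ from $a$ to $b$ with interior in $D$ that visits $D\setminus L$. By Lemma 4.1 we can shortcut its visits to $L$. The new walk has a non-empty interior within $D\setminus L$, so each of its edges has an end in $D$ and is not late. An edge of the walk that starts in $B$ is therefore an edge of $G$ and ends in $B\cup Pa(B)$. As $D$ avoids $Pa(B)$, the whole interior lies in $B$, and $b\in B\cup Pa(B)$. But the walk avoids $T$, which contradicts W2.

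Hence $E$ is a union of pieces of $L$, and so it is a tail. Any component with both $a$ and $b$ as parents lies in $L$. It thus avoids the closure and lies in $E$. So the candidate is exact. ∎

Weak dependences cannot be detected from samples. We therefore verify candidates using only a rough oracle, which labels each query as *small*, *large* or neither. We require the following of it.

- **A1.** Separated queries are small.
- **A2.** The query $(a,b,A)$ is large in each of these cases:
  - (i) $a$ and $b$ are adjacent in $G$;
  - (ii) $a$ and $b$ have a common child in $A$;
  - (iii) $A$ is ancestral and contains a component $B$ with $a,b\in Pa(B)$;
  - (iv) $A=U\cup\{c\}$, where $U$ is ancestral, $c\notin U$, and the component $B$ of $c$ has $a,b\in Pa(B)\subseteq U$.
- **A3.** If $(a,b,U)$ is small and $c\notin U$ has a child or an undirected neighbour in $U$, then $(a,b,U\cup\{c\})$ is not large.

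Condition A3 is a local form of the rule that a node whose conditioning creates a dependence is not an ancestor of the other nodes involved (Claassen and Heskes, 2011).

Given a candidate $(a,b,E)$, put $U=W\setminus E$. Call $c\in E$ *active* if $(a,b,U\cup\{c\})$ is large. The candidate *passes* if the following hold.

- **C1.** The query $(a,b,U)$ is small.
- **C2.** In every piece $D$ of $E$, each node adjacent to all of $Ne(D)$ is active, and some connected set $J\subseteq D$ of active nodes has $Ne(D)\subseteq Ne(J)$.
- **C3.** The query $(x,y,U\cup F\cup\{x,y\})$ is large for every edge $xy$ of $H$ with an end in $E$ and every $F\in\mathcal F$.

To check C2, it suffices to try the pieces of the set of active nodes.

**Lemma 4.4.** *If A1-A3 hold for the queries in C1-C3, then the candidate passes iff it is exact.*

*Proof.* Let the candidate be exact. Then C1 follows from A1, and C3 from A2(i). A node of $D$ adjacent to all of $Ne(D)$ is a common child of $a$ and $b$, so it is active by A2(ii). The first component of $D$ serves as $J$, by Lemma 4.1 and A2(iv).

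Conversely, let the candidate pass. It suffices to show that $E$ is a tail, since exactness then follows from C1, A2(i) and A2(iii). Call a component *bad* if it contains either a node of $E$ that is an end of a virtual edge, or a node of $U$ with a parent or undirected neighbour in $E$. If no component is bad, then $E$ is a tail.

Assume instead that $B$ is the last bad component. Every later component either lies in $E$, or lies in $U$ and has no parent in $E$. The union $L$ of the later components that lie in $E$ is therefore a tail. We reach a contradiction in two steps.

**Step 1.** We show that no virtual edge $zx$ has both $z\in B$ and $\{z,x\}\cap E\ne\emptyset$. Put $H'=(G_{W\setminus L})^m$. Consider any edge $yy'$ of $H'$ with $y\in B$ and an end in $E$. The components after $B$ in $W\setminus L$ avoid $E$ and have no parent in $E$. So the edge is neither virtual nor an arrow $y\to y'$. It is thus an edge of $G$, and $y'\in B\cup Pa(B)$.

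Now suppose that $zx$ exists. Let $T$ be given by W2 if $x\in B\cup Pa(B)$, and let $T=\emptyset$ otherwise. By Lemma 4.2, choose $F\in\mathcal F$ with $Pa(B)\cup T\subseteq F\subseteq W\setminus L$. Put $A=U\cup F\cup\{z,x\}$, which lies in the ancestral set $W\setminus L$.

Take a path from $z$ to $x$ in $H'$ whose interior avoids $A$. Each of its edges has an end in $E$. By the observation above, it is a path of $G$ with interior in $B$, and $x\in B\cup Pa(B)$. It avoids $T$, which is impossible. So $(z,x,A)$ is separated, and A1 contradicts C3.

**Step 2.** By Step 1, $B$ can only be bad because some $z\in B\cap U$ has a parent or undirected neighbour $y\in E$. Note that $y\notin L$. Let $D$ be the piece of $E$ containing $y$, so that $z\in Ne(D)$.

Every active $c\in D$ that is adjacent to $z$ in $H$ lies in $L$. Indeed, the edge is in $G$ by Step 1, and C1 and A3 leave only the orientation $z\to c$.

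The set $J$ of C2 contains such a node $c$. Let $D'$ be the piece of $L$ containing $c$. Then $D'\subsetneq D$, so $Ne(D')\cap D\ne\emptyset$. The set $Ne(D')$ is complete, contains $z$ and avoids $L$. Hence no node of $Ne(D')\cap D$ is active. As $J$ is connected, $J\subseteq D'$, and therefore $Ne(D)\subseteq Ne(D')$. A node of $Ne(D')\cap D$ is then adjacent to all of $Ne(D)$ without being active. This contradicts C2. ∎

**The algorithm.** Start with $W_1=V$. Round $i$ has three steps.

1. Form $H_i$ on $W_i$ by joining $a$ and $b$ iff $(a,b,W_i)$ is large.
2. List the candidates of $H_i$ in a fixed order. If none passes, set $E_i=W_i$ and stop.
3. Let $(a,b,E_i)$ be the first candidate that passes, and set $W_{i+1}=W_i\setminus E_i$.

The output contains, for every $i$, the edges of $H_i$ with an end in $E_i$. Such an edge is undirected if both ends are in $E_i$, and it points into $E_i$ otherwise.

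Define the *ideal run* by putting $H_i=(G_{W_i})^m$ and replacing "passes" by "is exact". It depends only on $G$ and $w$. Let $\mathcal R$ consist of the queries in step 1 and in C1-C3, over all rounds and candidates of the ideal run. Then $|\mathcal R|=p^{O(w)}$.

**Lemma 4.5.** *If $G$ has width at most $w$ and A1-A3 hold on $\mathcal R$, then the output is a CG equivalent to $G$.*

*Proof.* By induction, the algorithm follows the ideal run. Indeed, $W_i$ is ancestral, step 1 gives $(G_{W_i})^m$ by A1 and A2, and Lemma 4.4 applies to $G_{W_i}$. By Lemma 4.3, the last $H_i$ has no virtual edge. So every $E_i$ is a tail of $G_{W_i}$, and the output has the adjacencies of $G$. It is a CG because its arrows point to earlier rounds.

The interior of a complex of $G$ lies in one $E_i$. Its ends form a virtual edge of $H_i$, so they lie in $W_i\setminus E_i$. It is thus a complex of the output.

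Conversely, a complex of the output is an induced path with interior in some $E_i$ and ends in $W_i\setminus E_i$. In $G$, both of its end edges point inwards, so some subpath is a complex of $G$. The ends of that subpath cannot lie in the tail $E_i$. Hence the subpath is the whole path. ∎

**Theorem 4.1.** *Given $w$ and independence tests for a distribution faithful to a CG $G$ of width at most $w$, a CG equivalent to $G$ can be found with $p^{O(w)}$ tests and time.*

*Proof.* Label separated queries small and all others large. In each case of A2, $a$ and $b$ are adjacent in the moral graph that defines separation. In A3, $U$ and $U\cup\{c\}$ generate the same ancestral set, so adding $c$ preserves separation. Now apply Lemma 4.5. ∎

## 5. Learning chain graphs from samples

We now show that thresholded partial correlations satisfy A1-A3 on $\mathcal R$. Spirtes et al. (1993) and Peña (2010) tie each unwanted independence to a non-trivial polynomial in the parameters. We need a quantitative version, so we use polynomials in at most three parameters and bound their coefficients from below.

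Each proof below conditions on all parameters but the few that it names. If the event to be bounded is still non-empty, we fix a *base point* in it. Unless stated otherwise, $K=K^A$, $\Psi$, $Y$ and $\Lambda$ refer to the base point. Any other point of the event differs from it by increments in $[-2M,2M]$. Throughout, the parameters are $M$-random and $0<\delta<1$.

**Lemma 5.1.** *Let $G$ have diameter at most $\ell$. Put $\kappa=\delta/(144p^2M^6)$ and $g=\kappa^\ell/M$. Let $\mathcal W'\subseteq\mathcal W$ be the event that, in addition, $|\Lambda_{uv}|\ge g$ whenever $u,v$ share a component. Then $\Pr(\mathcal W\setminus\mathcal W')\le\delta/4$.*

*Proof.* Let $u,v$ be at distance $j\ge1$. Let $x$ be an undirected neighbour of $v$ at distance $j-1$ from $u$, and put $h=\kappa^{j-1}/M$. Consider the event that $\mathcal W$ holds, $|\Lambda_{ux}|\ge h$ and $|\Lambda_{uv}|<\kappa h$. After adding $t$ to $\Theta_{xv}=\Theta_{vx}$, the new $\Lambda_{uv}$ is
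$$\frac{\Lambda_{uv}+t(\Lambda_{uv}\Lambda_{xv}-\Lambda_{ux}\Lambda_{vv})}{(1+t\Lambda_{xv})^2-t^2\Lambda_{xx}\Lambda_{vv}}.$$
In absolute value, the slope of the numerator is at least $h/(2M)$ and the denominator is at most $9M^4$. So the event confines $t$ to an interval of length $36M^5\kappa$, and it has probability at most $36M^6\kappa$. A union bound over pairs and induction on $j$, starting from $\Lambda_{uu}\ge1/M$, finish the proof. ∎

**Lemma 5.2.** *In each case of A2, $\Pr(\mathcal W',\ |\rho(a,b,A)|\le\tau)\lesssim(\tau/g^2)^{1/3}$.*

*Proof.* On the event, $K^A_{ab}\lesssim\tau$. By (2.1), it suffices to write the new $K^A_{ab}$, multiplied by a factor $\lesssim1$, as a polynomial of degree at most 3 in the increments with a coefficient of size at least $g^2M^{-6}$. We use Lemma 3.1.

If $a-b$, add $t$ to $\Theta_{ab}=\Theta_{ba}$ and take $C=\{a,b\}$. Multiply by $\det(I+\Omega T)=1+2t\Omega_{ab}-t^2\det\Omega$. The result is a cubic with leading coefficient $-\det\Omega$, and $\det\Omega\ge M^{-6}$.

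If $a\to b$, add $t$ to $\Theta_{bb}$ and then $r$ to $\Theta_{ba}$. The second change adds $r(Y_{bb}+t\Psi_{bb})/(1+t\Psi_{bb})$ to $K_{ab}$. Multiplying by $1+t\Psi_{bb}$ gives a quadratic in which $rt$ has coefficient $\Psi_{bb}\ge M^{-3}$. The case $b\to a$ is symmetric.

In the other cases, choose arrows $a\to u$ and $b\to v$. In (ii), let $u=v$ be the common child. In (iii) and (iv), let $u,v\in B$. Add $r$ and $r'$ to their parameters. The new $K_{ab}$ is $\operatorname{Cov}(Z_a+r\hat R_u,Z_b+r'\hat R_v)$, in which $rr'$ has coefficient $\Psi_{uv}$.

- In (ii), $\Psi_{uu}\ge M^{-3}$.
- In (iii), $\hat R_B=R_B$, so $|\Psi_{uv}|=|\Lambda_{uv}|\ge g$.
- In (iv), $X_A$ is equivalent to $(X_U,R_c)$, and $X_U$ is independent of $R_B$. So $|\Psi_{uv}|=|\Lambda_{uc}\Lambda_{vc}|/\Lambda_{cc}\ge g^2/M$. ∎

**Lemma 5.3.** *Let $a,b\in U$, and let $c\notin U$ have a child or an undirected neighbour $z\in U$. Put $A=U\cup\{c\}$. For $0<\tau\le1$,*
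$$\Pr\big(\mathcal W,\ |\rho(a,b,A)|\ge\tau,\ |\rho(a,b,U)|\le\eta\big)\lesssim(\eta/\tau^{10})^{1/3}.$$

*Proof.* Put $f=K^A_{ab}K^A_{cc}-K^A_{ac}K^A_{bc}$, regarded as a function of the parameters. Since $f=K^A_{cc}K^U_{ab}$, we have $f\lesssim\eta$ throughout the event. At the base point, $|K_{ab}|\ge\tau/M$.

**Step 1.** Suppose that $c\to z$, and add $r$ to $\Theta_{zc}$. Then $f=q(Z_c+r\hat R_z)$, where
$$q(\xi)=K_{ab}\operatorname{Var}\xi-\operatorname{Cov}(Z_a,\xi)\operatorname{Cov}(Z_b,\xi).$$
Choose $\xi=\alpha Z_c+\beta\hat R_z$ uncorrelated with $Z_a$, with $\max(|\alpha|,|\beta|)=1$. We have $\operatorname{Cov}(\xi,X_c)=\alpha$ and $\operatorname{Cov}(\xi,X_z)=\beta\Lambda_{zz}$, so $\operatorname{Var}\xi\ge M^{-3}$. Hence $3\|f\|\ge|q(\xi)|\ge\tau M^{-4}$, and (2.1) gives the result.

**Step 2.** Suppose from now on that $c-z$. By symmetry we may assume $z\ne b$. Let $\iota=1$ if $z=a$, and $\iota=0$ otherwise. Take $C=(c,z)$ and add a symmetric $T$ to $\Theta_{C,C}$. Write
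$$S=\Omega^{-1}+T=\begin{pmatrix}x&t\\t&y\end{pmatrix},\qquad d=xy-t^2,\qquad\zeta=\Omega^{-1}\Phi.$$
We have $T(I+\Omega T)^{-1}=\Omega^{-1}-\Omega^{-1}S^{-1}\Omega^{-1}$. By Lemma 3.1, the new $K^A$ is therefore
$$k+I_{A,C}SI_{C,A}+\zeta^TS^{-1}\zeta,\qquad\text{where }k=K-I_{A,C}\Omega^{-1}I_{C,A}-\Phi^T\Omega^{-1}\Phi.$$
The entries of $k$ and $\zeta$ are $\lesssim1$. For columns $\zeta_u,\zeta_v$ of $\zeta$, define the linear form $L_{uv}=\zeta_u^T\operatorname{adj}(S)\zeta_v$ in $x,y,t$. By multiplicativity of determinants, $L_{ab}L_{cc}-L_{ac}L_{bc}$ is a constant multiple of $d$. So $df$ is the cubic
$$d\,[k_{ab}(k_{cc}+x)-k_{bc}(k_{ac}+\iota t)]+(k_{cc}+x)L_{ab}+k_{ab}L_{cc}-(k_{ac}+\iota t)L_{bc}-k_{bc}L_{ac}+\text{const}.$$
Put $\epsilon=\|df\|$. On the event, $x,y,t\lesssim1$ and $df\lesssim\eta$. By (2.1), it suffices to prove that $K_{ab}\lesssim\epsilon^{1/10}$. We may assume $\epsilon\le1$.

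The cubic terms give $k_{ab}\lesssim\epsilon$ and $\iota k_{bc}\lesssim\epsilon$. Evaluating $k_{ab}+L_{ab}/d$ at $S=\Omega^{-1}$ gives
$$K_{ab}\lesssim\epsilon+\|L_{ab}\|.\tag{5.1}$$
The quadratic part of $df$ is $d(k_{ab}k_{cc}-k_{ac}k_{bc})+xL_{ab}-\iota tL_{bc}$. If $\iota=0$, its $t^2$ term shows that the bracket is $\lesssim\epsilon$. Then $\|L_{ab}\|\lesssim\epsilon$, and we are done.

**Step 3.** Let $\iota=1$. Then $\|xL_{ab}-tL_{bc}\|\lesssim\epsilon$. Write $\zeta_b=(b_1,b_2)^T$, $\zeta_c=(c_1,c_2)^T$ and $\gamma=b_2c_2$, so that
$$L_{bc}=\gamma x+b_1c_1y-(b_1c_2+b_2c_1)t.$$
Comparing coefficients shows that $b_1c_1$, $b_1c_2+b_2c_1$ and $\|L_{ab}-\gamma t\|$ are all $\lesssim\epsilon$. The coefficient of $t$ in $df$ then gives $\gamma k_{cc}\lesssim\epsilon$. Also,
$$(b_2c_1)^2=b_2c_1(b_1c_2+b_2c_1)-\gamma b_1c_1\lesssim\epsilon,$$
so $\gamma c_1\lesssim\sqrt\epsilon$. With $h=|k_{cc}|+|c_1|$, we obtain
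$$\gamma h\lesssim\sqrt\epsilon.\tag{5.2}$$

Let $\xi=Z_c-(\Omega^{-1}e_1-\zeta_c)^T\hat R_C$, which is the residual of regressing $Z_c$ on $\hat R_C$. Its variance is $k_{cc}+2c_1\le2h$. By Lemma 3.1,
$$(\Lambda_{C,C})^{-1}\operatorname{Cov}(X_C,\xi)=\zeta_c-Ne_1,\qquad\text{where }N=\Omega^{-1}-(\Lambda_{C,C})^{-1}\succeq0.$$
By the Cauchy-Schwarz inequality, the entries of this vector are $\lesssim\sqrt h$. As $h\lesssim1$, it follows that $N_{11}\lesssim\sqrt h$. Then $N_{21}^2\le N_{11}N_{22}\lesssim\sqrt h$, and so $c_2\lesssim h^{1/4}$. Hence $\gamma^4\lesssim h$, and (5.2) gives $\gamma\lesssim\epsilon^{1/10}$. Together with (5.1), this completes the proof. ∎

**Theorem 5.1.** *Let $G$ have width at most $w$, diameter at most $\ell$ with $\ell\ge1$, and $M$-random parameters. There is an algorithm that takes $w,\ell,M,\delta$ and*
$$n=p^{O(w)}(pM/\delta)^{O(\ell)}$$
*samples, and uses $O(np^2)+p^{O(w)}$ arithmetic operations. The probability, over the parameters and the samples, that $\mathcal W$ holds and its output is not equivalent to $G$ is at most $\delta$.*

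*Proof.* Put $\tau=g^2(\delta p^{-cw}M^{-c})^3$ for a large absolute constant $c$. Run the algorithm of Section 4, labelling a query large if $|\hat\rho|\ge\tau$ and small if $|\hat\rho|\le\tau^{11}$. By (2.2), $n=O((p+\log(1/\delta))\tau^{-22})$ samples give $|\hat\rho-\rho|\le\tau^{11}$ for all queries, except with probability $\delta/4$.

Assume this accuracy. Then A1 holds. A violation of A2 requires $|\rho|\le2\tau$. A violation of A3 requires $|\rho(a,b,U\cup\{c\})|\ge\tau/2$ and $|\rho(a,b,U)|\le2\tau^{11}$. By Lemmas 5.2 and 5.3, each of these events has probability $\lesssim(\tau/g^2)^{1/3}$ within $\mathcal W'$.

The family $\mathcal R$ does not depend on the parameters, so a union bound over $p^{O(w)}$ fixed events applies. It gives at most $\delta/2$ when $c$ is large. Lemmas 5.1 and 4.5 finish the proof. ∎

## 6. Lower bounds for chain graphs

Let $V$ consist of two nodes $a,b$ and a set $I$ of $p-2$ further nodes. For $S\subseteq I$ with $|S|=w\ge2$, let $G_S$ contain $a-v-b$ for $v\in S$, and $a\to v\leftarrow b$ for $v\in I\setminus S$. These CGs are pairwise non-equivalent and have the same triangle-free adjacencies. Each has width at most $w$, diameter 2, and at most two parents per node.

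The next proof hides a single separating set among many. Zhang et al. (2024) use this idea inside a large clique of a DAG.

**Theorem 6.1.** *An algorithm that identifies each $G_S$ with probability $3/4$ from faithful independence tests needs at least $\frac34\binom{p-2}{w}-1$ tests. For $w=\lfloor(p-2)/2\rfloor$, this is $\Omega(2^p/\sqrt p)$.*

*Proof.* Two nodes of $I$ are separated iff both $a$ and $b$ are conditioned on, whatever $S$ is. Adjacent nodes are never separated. The query $(a,b,A)$ is separated iff $A=S\cup\{a,b\}$.

Fix the random choices of an algorithm that makes $q$ tests, and answer "dependent" whenever it tests $a$ against $b$. These answers are correct for all but at most $q$ sets $S$. The output is correct for at most one of the remaining sets. So the average success probability is at most $(q+1)/\binom{p-2}{w}$. ∎

Let $n^*(p,w,\ell,M)$ be the least sample size at which some estimator, of any kind, finds the equivalence class with probability $3/4$. It must do so for every CG on $p$ nodes of width at most $w$ and diameter at most $\ell$, and for all $M$-random parameters with $\Pr(\mathcal W)=1$.

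**Theorem 6.2.** *Let $M\ge p\ge8$, $2\le w\le p-2$ and $2\le\ell\le p-3$. Then*
$$n^*\ge\frac17\binom{p-2}{w}^{2/3}\qquad\text{and}\qquad n^*\ge\frac1{16}\Big(\frac M2\Big)^{2\ell+4}.$$

*Proof.* In both steps the diagonal parameters are uniform on $[1,2]$. By (3.1) and diagonal dominance, all precision matrices below have eigenvalues in $[1/2,3]$.

**Step 1.** Take the graphs $G_S$ with edge parameters uniform on $[-1/(2p),1/(2p)]$. Fix their values, using the same ones for every $S$. By (3.1), the precision matrix depends on $S$ only through the entries $aa$, $bb$ and $ab$ of $\Gamma^T\Lambda\Gamma$. Each lies in $[-1/(4p),1/(4p)]$.

Divide this cube into $m^3$ equal cells, where $m=\lceil\sqrt n\rceil$. By (2.3), two sets $S$ in the same cell give sample distributions at distance at most $\sqrt n/(pm)\le1/4$. Comparing each $S$ with a representative of its cell bounds the average success probability by $1/4+m^3/\binom{p-2}{w}$. This bound survives averaging over the parameters. So $m^3\ge\frac12\binom{p-2}{w}$, and the first claim follows from $n\ge m^2/4$.

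**Step 2.** Let $G$ be $a\to v_0-\dots-v_\ell\leftarrow b$, with the other nodes isolated. Let $G'$ be obtained by reversing the last arrow. These CGs are not equivalent, and both have width 2 and diameter $\ell$. Take the edge parameters uniform on $[-1/M,1/M]$, and write $\theta_a,\theta_b$ for those of the two arrows.

Given parameters for $G$, define parameters for $G'$ by changing three diagonal entries in turn:
$$\Theta'_{bb}=\Theta_{bb}+\theta_b^2\Lambda_{v_\ell v_\ell},\qquad\Theta'_{v_\ell v_\ell}=\Theta_{v_\ell v_\ell}-\theta_b^2/\Theta'_{bb},\qquad\Theta'_{aa}=\Theta_{aa}+\theta_a^2(\Lambda_{v_0v_0}-\Lambda'_{v_0v_0}).$$
Each change shifts one coordinate by a function of the others, of size at most $2/M^2$. The map thus preserves volume, and the law of $\Theta'$ is within distance $12/M^2\le1/4$ of the prescribed uniform law.

By (3.1), the two precision matrices differ only in the entries $ab$ and $ba$, by $\theta_a\theta_b\Lambda_{v_0v_\ell}$. The block of $\Delta$ on the path is tridiagonal with eigenvalues at least $1/2$, so Cramer's rule gives $|\Lambda_{v_0v_\ell}|\le2^{\ell+1}M^{-\ell}$. By (2.3), the two sample distributions are at distance at most $1/4+\sqrt n(2/M)^{\ell+2}$. Success for both graphs requires distance at least $1/2$, which gives the second claim. ∎

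Theorems 5.1 and 6.2 together determine the sample size up to a constant power.

**Corollary 6.1.** *For $M\ge p\ge8$, $2\le w\le\sqrt p$ and $2\le\ell\le p-3$,*
$$\log n^*(p,w,\ell,M)=\Theta(w\log p+\ell\log M),$$
*and this order is attained in time polynomial in $n^*$.*

## 7. Conclusions

We have shown that CGs of unbounded degree can be learned efficiently when their width is bounded. This extends

- the bound of Franquesa Monés et al. (2026) on the number of tests, from DAGs to CGs, and
- the generic faithfulness theorem of Peña (2010), in the sense that the dependences needed for learning are now bounded away from zero with high probability.

The lower bounds show two ways in which CGs differ from DAGs.

- Small cliques, small in-degree and even known adjacencies do not make CGs easy to learn.
- Long components cost samples, although they cost no additional tests.

Our algorithms need upper bounds on $w$ and, for samples, on $\ell$ and $M$. The constants in the exponents of our upper bounds are large, and finding the best ones remains open.

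## Appendix A

We prove Lemma 3.1. For part 1, $X_C-R_C$ is a function of earlier components and so is independent of $R_C$. Since $C\subseteq A$, this gives $\operatorname{Cov}(X_C,\hat R_C)=\operatorname{Cov}(X_C,R_C)=\Lambda_{C,C}$. Conditioning on $X_C$ explains no more variance than conditioning on $X_A$. Hence, on $\mathcal W$,
$$\Lambda_{C,C}\succeq\Omega\succeq\Lambda_{C,C}(\Sigma_{C,C})^{-1}\Lambda_{C,C}\succeq M^{-3}I.$$
The bound on $Y$ follows from the Cauchy-Schwarz inequality.

For parts 2 and 3, let $P=((\Theta^{-1})_{A,V})^T$. Then $X_A=P^T\Delta R$, so $\operatorname{Cov}(R,X_A)=P$ and $\Sigma_{A,A}=P^T\Delta P$. Thus $\hat R=PZ$. Since $P^T\Theta_{V,A}=I$, we get $Z=\Theta_{V,A}^T\hat R$ and
$$\Psi=P(P^T\Delta P)^{-1}P^T,\qquad Y=\Psi\Theta_{V,A},\qquad K^A=\Theta_{V,A}^T\Psi\Theta_{V,A}.$$
The matrix $\Psi$ depends only on $\Delta$ and the column space of $P$. That space is the orthogonal complement of the columns of $\Theta$ outside $A$, and neither perturbation changes those columns. In part 2, $\Delta$ is also unchanged, so $\Psi$ is unchanged and the claim follows.

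In part 3, put $Q=T(I+\Omega T)^{-1}$. By the Woodbury identity, the new $\Psi$ is $\Psi-\Psi_{V,C}Q\Psi_{C,V}$. Its rows in $C$ are $(I+\Omega T)^{-1}\Psi_{C,V}$. The new $\Theta_{V,A}$ is $\Theta_{V,A}+I_{V,C}TI_{C,A}$. Multiplying these gives the formula for $Y_{C,A}$.

Write $J=I_{C,A}$ and $Y_0=Y_{C,A}$. The new $K^A$ is
$$K^A+Y_0^TTJ+J^TTY_0+J^TT\Omega TJ-(Y_0+\Omega TJ)^TQ(Y_0+\Omega TJ).$$
Substituting $Y_0=J-\Phi$ and using $Q(I+\Omega T)=(I+T\Omega)Q=T$ reduces this to $K^A+J^TTJ-\Phi^TQ\Phi$. ∎

## References

Asmussen, S. and Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* 70.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7.

Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *Proceedings of UAI*.

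Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Feder, T., Hell, P., Klein, S. and Motwani, R. (2003). List partitions. *SIAM Journal on Discrete Mathematics* 16.

Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics* 17.

Javidian, M. A., Valtorta, M. and Jamshidi, P. (2020). Learning LWF chain graphs: A Markov blanket discovery approach. *Proceedings of UAI*.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Leimer, H.-G. (1993). Optimal decomposition by clique separators. *Discrete Mathematics* 113.

Ma, Z., Xie, X. and Geng, Z. (2008). Structural learning of chain graphs via decomposition. *Journal of Machine Learning Research* 9.

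Mokhtarian, E., Akbari, S., Ghassami, A. and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.

Peña, J. M. (2010). Faithfulness in chain graphs: The Gaussian case. arXiv:1008.2277.

Spirtes, P., Glymour, C. and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

Studený, M. (1997). A recovery algorithm for chain graphs. *International Journal of Approximate Reasoning* 17.

Tsukiyama, S., Ide, M., Ariyoshi, H. and Shirakawa, I. (1977). A new algorithm for generating all the maximal independent sets. *SIAM Journal on Computing* 6.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41.

Zhang, J., Shiragur, K. and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
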